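# The Exact Sample Complexity of Best Arm Identification with Linear Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification when each arm is played at a dose, reward and toxicity are unknown linear functions of the dose, and every dose played must be safe. Wang, Wagenmaker and Jamieson (2022) introduced this problem. They gave an upper bound, and a lower bound for learners who are handed the safe doses. We determine the optimal sample complexity of every instance as the error probability $\delta$ tends to zero, including the leading constant. It is the value of an allocation problem in which information has a concave cost, because large doses become available only after small ones have been tested. We also prove a bound for every $\delta\le 0.1$ that improves the earlier one in all four of its cases. A term of order $\gamma^{-8}$ in the safety threshold becomes $\gamma^{-2}$, the dependence on the initial dose becomes logarithmic, and the singularities at the dose caps disappear. Finally, we show that with $d$ arms safety can force a factor $\log d$ even when all gaps are equal.

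## 1 INTRODUCTION

Suppose a trial must select the most effective of $d$ drugs, each judged at the highest dose that patients tolerate. At the outset only a small dose of each drug is known to be harmless. Small doses reveal little, so the experimenter wants to escalate, but each escalation must be justified by data from the doses already given. How many patients does such a trial need?

Wang et al. (2022) formalized this question. Their main theorem, for linear responses, bounds the number of samples by $\log(d/\delta)$ times a sum of inverse squared gaps and three further kinds of terms. One is $d/\gamma^8$, where $\gamma$ is the toxicity threshold. Another grows faster than every power of $\log(1/a_0)$ as the initial dose $a_0$ shrinks. The third diverges when the largest playable dose approaches the safety boundary. Their lower bound contains none of these terms, and it applies only when doses are uncapped.

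We identify a single quantity $H$ that governs the problem, with or without caps. Let $\sigma^2$ be the noise variance.

- Under Gaussian noise, every safe and correct algorithm needs $(2-o(1))\sigma^2H\log(1/\delta)$ samples in expectation (Theorem 1). One algorithm attains this on every instance (Theorem 4).
- For every $\delta\le0.1$, a simple algorithm needs $O(\sigma^2H\log(d/\delta))$ samples, up to an iterated logarithm and an additive term free of $\delta$ (Theorem 3).
- The factor $\log d$ cannot be removed (Theorem 2).

We treat linear responses only, and do not revisit the monotonic model of Wang et al.

## 2 RELATED WORK

**Best-Arm Identification in Multi-Armed Bandits.** Without constraints, the leading constant as $\delta\to0$ was found by Garivier and Kaufmann (2016), building on Chernoff (1959) and Kaufmann et al. (2016). When each arm has a single dose, $2\sigma^2H$ reduces to their characteristic time. For fixed $\delta$, Aronow et al. (2026) and Yao et al. (2026) proved the gap-entropy conjecture. In particular, $d$ unit-variance arms with unit gaps need only $O(d\log(1/\delta))$ samples.

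**Pure Exploration with Safety Constraints.** The closest work is Wang et al. (2022), whose model and pessimistic dose rule we adopt. Shang et al. (2023) impose safety during exploration in linear bandits. They analyze an algorithm with a forced-exploration phase and leave the lower bound open. In Camilleri et al. (2022) the constraints apply to the recommended arm, so escalation plays no role.

**Techniques.** Sampling two arms per round so that one pull is always useful is the idea behind LUCB (Kalyanakrishnan et al., 2012) and behind query algorithms for interval data (Kahan, 1991; Gupta et al., 2011). Estimating an instance and then verifying the estimate goes back to Kiefer and Sacks (1963); see Karnin (2016) for bandits. Using repeated runs to obtain bounds in expectation is standard (Chen and Li, 2015). Lemma 6 is a stopped version of the usual Hölder bound for Rényi divergences (see Mironov, 2017). What is new here is the limit on the speed of escalation, the allocation problem it leads to, and the matching bounds.

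## 3 PRELIMINARIES

**Notation.** Throughout, $d\ge2$, $\delta\in(0,0.1]$ and $L=\log(1/\delta)$. Unless stated otherwise, $O(\cdot)$ and $\lesssim$ hide only absolute constants. For $y\in(\mathbb R^2)^d$ and $v\in\mathbb R_+^d$, let $\|y\|_v^2=\sum_iv_i\|y_i\|^2$.

**Problem Setting.** The learner knows $\gamma>0$ and dose ranges with $0<a_{0,i}\le M_i\le\infty$. Arm $i$ has an unknown parameter
$$x_i=(\theta_i,\mu_i)\in\mathcal P_i:=[0,\infty)\times[0,\gamma/a_{0,i}],$$
where $\mu_i=0$ is excluded from $\mathcal P_i$ if $M_i=\infty$. Let $\mathcal P=\prod_i\mathcal P_i$.

In round $t$ the learner picks an arm $i_t$ and a finite dose $a_t\in[a_{0,i_t},M_{i_t}]$, and sees $a_tx_{i_t}+\zeta_t\in\mathbb R^2$. The pull is *safe* if $a_t\mu_{i_t}\le\gamma$. Let $\mathcal F_t$ be generated by the learner's internal randomness and the first $t$ observations. The *information* on arm $i$ is $V_i(t)=\sum_{s\le t:\,i_s=i}a_s^2$.

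The upper bounds assume $\mathbb E[e^{\langle\alpha,\zeta_t\rangle}\mid\mathcal F_{t-1}]\le e^{\sigma^2\|\alpha\|^2/2}$ for all $\alpha\in\mathbb R^2$, with $\sigma$ known. If only the two coordinates are separately sub-Gaussian, this holds after doubling $\sigma^2$, by Cauchy–Schwarz. The lower bounds assume independent $\zeta_t\sim\mathcal N(0,\sigma^2I_2)$.

For $\mu\ge0$ define
$$u_i(\mu)=\max\{a_{0,i},\min\{M_i,\gamma/\mu\}\},\qquad r_i(\theta,\mu)=\theta\,u_i(\mu).$$
On $\mathcal P_i$ these are the largest safe dose and its reward. At the true parameter we write $u_i$ and $r_i$, and we put $\rho_i=u_i/a_{0,i}$. An *instance* is a point $x\in\mathcal P$ at which $r_i$ has a unique maximizer $\star$. The gaps are $\Delta_i=r_\star-r_i$ for $i\ne\star$, and $\Delta_\star=\min_{i\neq\star}\Delta_i$.

**Algorithm Classes.** An algorithm stops at time $\tau$ and outputs $\hat\imath$. It is *$\delta$-PAC Safe* if, on every instance, each of the events $\{\text{all pulls are safe}\}$ and $\{\tau<\infty,\hat\imath=\star\}$ has probability at least $1-\delta$.

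**Complexity Measure.** Define
$$A_i(s)=u_i(\mu_i+s^{-1/2}),\qquad A_i(0)=a_{0,i},\qquad C_i(v)=\int_0^v\frac{ds}{A_i(s)^2}.$$
Informally, information $2\sigma^2Ls$ certifies doses up to $A_i(s)$, so collecting information $2\sigma^2Lv$ takes $2\sigma^2L\,C_i(v)$ pulls. Let
$$\mathrm{Alt}(j)=\{x'\in\mathcal P: r_i(x_i')\ge r_j(x_j')\text{ for some }i\ne j\}.$$
Call $v\in\mathbb R^d_+$ *feasible* if $\|x-x'\|_v\ge1$ for all $x'\in\mathrm{Alt}(\star)$, and set
$$H=H(x):=\min_{v\text{ feasible}}\ \sum_{i=1}^dC_i(v_i).$$

## 4 LOWER BOUND

Our first result applies to learners that must discover the safe doses themselves.

**Theorem 1.** *Every $\delta$-PAC Safe algorithm satisfies, on every instance:*

*(a)* $\mathbb E\tau\ge\sigma^2HL/150$;

*(b)* $\mathbb E\tau\ge2(1-3\varepsilon)\,\sigma^2H\big(\sqrt L-\sqrt{3\log(d/\varepsilon)}\big)_+^2$ *for all* $\varepsilon\in(0,1/3)$.

Proposition 1 below shows that, without caps, (a) recovers the lower bound of Wang et al. up to a constant. It also adds a term of order $\sigma^2L\gamma^{-2}\sum_{i\ne\star}\log\rho_i$. Escalation therefore affects the leading order in $L$.

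Safety has a second cost, which appears when there are many arms.

**Theorem 2.** *Let $d\ge1000$, $\sigma=\gamma=a_{0,i}=1$ and $M_i=\infty$. Let $K\ge2\log_2(10\log d)$ be a multiple of 4. Consider the instances with $x_d=(1,1)$ and $x_i=(0,2^{-k_i})$, $k_i\in\{1,\dots,K\}$, for $i<d$. Each has all gaps equal to 1 and $H=O(dK)$. Every $\delta$-PAC Safe algorithm satisfies, on at least one of them,*
$$\mathbb E\tau\ge\tfrac1{250}\,dK\log(d/\delta).$$

A learner who is told the $u_i$ solves these instances with $O(dL)$ samples. Their gap entropy is zero, so in the safe problem $\log d$ cannot be replaced by the gap entropy.

## 5 LINEAR RESPONSE

### 5.1 Algorithm Description

In our first algorithm each arm works through its own sequence of batches, one pull at a time.

> **Algorithm 1: SafeRace$(\delta)$.** For $m=1,2,\dots$, perform the following run with fresh samples and $\delta'=\delta/(m(m+1))$. Abandon it if it has not returned after $2^m$ pulls.
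>
> 1. Let $b_k=\sigma\big(\sqrt2+\sqrt{2\log(dk(k+1)/\delta')}\big)$ and $e_{i,k}=2^{1-k}b_1/a_{0,i}$. Set $a_{i,1}=a_{0,i}$, $\mathrm{lo}_i=0$ and $\mathrm{up}_i=\infty$. Batch $k$ of arm $i$ consists of $n_{i,k}=\lceil b_k^2/(a_{i,k}e_{i,k})^2\rceil$ pulls at dose $a_{i,k}$.
> 2. If $\mathrm{lo}_j>\max_{i\ne j}\mathrm{up}_i$ for some $j$, return $j$. Otherwise pull once each of the two arms with the largest $\mathrm{up}_i$.
> 3. If arm $i$ has just completed batch $k$, let $\hat x_{i,k}=(\hat\theta,\hat\mu)$ be the batch average divided by $a_{i,k}$. Set $a_{i,k+1}=u_i(\max\{\hat\mu,0\}+e_{i,k})$. If the confidence set $\{x_i'\in\mathcal P_i:\|x_i'-\hat x_{i,k}\|\le e_{i,k}\}$ is nonempty, set $\mathrm{lo}_i$ and $\mathrm{up}_i$ to the infimum and supremum of $r_i$ over it.
> 4. Go to step 2.

The second algorithm plans the whole escalation from a small pilot sample and checks each dose before playing it. Let
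$$g(y)=\sigma(\sqrt{2d}+\sqrt{2y}),\quad n_0=\lceil\sqrt L\rceil,\quad b=g\big(\log(3L^2/\delta)\big),\quad \beta=2\sigma^2L(1+L^{-1/8})^2.$$

> **Algorithm 2: SafePlan$(\delta)$.**
>
> 1. Run SafeRace$(\delta/3)$ for up to $dn_0$ pulls. If it stops, return its answer.
> 2. Pull each arm $n_0$ times at dose $a_{0,i}$, and let $\bar x$ be the least-squares estimate from these pulls. Put $R=\{x'\in\mathcal P:\sum_in_0a_{0,i}^2\|\bar x_i-x_i'\|^2\le g(2\log L)^2\}$. Go to step 6 unless $R$ is a nonempty set of instances with a common best arm $j$.
> 3. Pick $\tilde x\in R$. Let $\tilde A_i$ be its dose curves and $\tilde v$ a minimizer for $H(\tilde x)$. For each arm $i$, start from $V=0$, and while $V<\beta\tilde v_i$, append the pull $(i,a)$ with $a=\tilde A_i(V/\beta)$ to a list and add $a^2$ to $V$. Go to step 6 if the list is longer than $\min\{L^2,\,4\sigma^2L\inf_RH\}$.
> 4. Play the list. Let $\hat x$ and $V$ be the running least-squares estimate and information from this step alone. Before each pull with $a>a_{0,i}$, go to step 6 unless $a(\hat\mu_i+b/\sqrt{V_i})\le\gamma$.
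> 5. Return $j$ if $\|\hat x-x'\|_V>b$ for all $x'\in\mathrm{Alt}(j)$.
> 6. Run SafeRace$(\delta/3)$ afresh and return its answer.

SafeRace solves only two-dimensional optimization problems. SafePlan solves nonconvex programs, and we make no claim about its running time.

### 5.2 Sample Complexity

Let $\ell=\log\log(e^e+\sigma^2H+\max_i\rho_i)$ and
$$\Gamma=\sigma^2H\Big(\log\frac d\delta+\ell\Big)+\sum_{i=1}^d\log(2\rho_i).$$

**Theorem 3.** *On every instance, with probability at least $1-\delta$, SafeRace makes only safe pulls and returns $\star$ after $O(\Gamma)$ pulls. Moreover $\mathbb E\tau=O(\Gamma)$.*

**Theorem 4.** *SafePlan is $\delta$-PAC Safe. On every instance it satisfies $\mathbb E\tau=O(\Gamma)$ and $\limsup_{\delta\to0}\mathbb E\tau/L\le2\sigma^2H$. Together with Theorem 1(b), this gives, for Gaussian noise,*
$$\lim_{\delta\to0}\ \inf_{\delta\text{-PAC Safe}}\ \frac{\mathbb E_x\tau}{\log(1/\delta)}=2\sigma^2H(x).$$

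We do not claim that $\ell$ or the additive term in $\Gamma$ is optimal. Neither depends on $\delta$.

To express $H$ through the gaps, let $s_\star=\gamma-u_\star\mu_\star\ge0$ and, with $1/0=\infty$,
$$h_i=\frac1{\Delta_i^2}+\frac{r_\star^2}{\gamma^2\Delta_i^2}\mathbf 1\{M_i\mu_i>\gamma\}\quad(i\ne\star),\qquad h_\star=\frac1{\Delta_\star^2}+\min\Big\{\frac{r_\star^2}{\gamma^2\Delta_\star^2},\frac1{s_\star^2}\Big\}.$$

**Proposition 1.** *Every instance satisfies*
$$H\le\sum_{i=1}^d\Big(16h_i+\frac{8\log(2\rho_i)}{\gamma^2}\Big).$$
*If all $M_i=\infty$, then also $H\ge\sum_{i\ne\star}(h_i+2\gamma^{-2}\log\rho_i)$.*

Theorem 3 and Proposition 1 imply the sample complexity in Theorem 2 of Wang et al. in each of its four cases (Appendix C). The improvement is unbounded in three respects:

| | Wang et al. (2022) | This paper |
|---|---|---|
| Small threshold | $\gamma^{-8}$ | $\gamma^{-2}$ |
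| Small initial dose | $2^{4\sqrt{\log_2(1/(a_{0,i}\mu_i))}}$ | $\gamma^{-2}\log\rho_i$ |
| Safe cap near the boundary | diverges as $(\gamma-M_i\mu_i)^{-2}$ | stays bounded |

### 5.3 Proof Sketch

If a learner exceeds dose $A_i(s)$ with information much below $2\sigma^2Ls$, it also does so, with probability above $\delta$, at a nearby parameter where that dose is toxic. Integrating this speed limit gives the cost $C_i$. Since $C_i$ is concave, a bound on the expected information does not suffice. We instead show that the realized information is nearly feasible with high probability.

In SafeRace, the batch sizes of arm $i$ form a Riemann sum for $C_i$. Until the run stops, one of the two arms pulled has not yet reached the accuracy prescribed by the optimal allocation. In SafePlan, the slack in $\sqrt\beta$ has order $L^{3/8}$, while the pilot error contributes only $L^{1/4}\sqrt{\log L}$. All checks therefore pass with probability tending to one.

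## A Upper Bound Proofs

### A.1 Basic Facts

The function $A_i$ is nondecreasing with values in $[a_{0,i},u_i]$. Hence $C_i$ is a concave increasing bijection of $[0,\infty)$, and
$$C_i(2v)\le2C_i(v),\qquad v\le u_i^2C_i(v).\tag{1}$$
By dominated convergence, $C_i(v)$ is jointly continuous in $(\mu_i,v)$.

**Lemma 1.** *Feasible vectors have positive coordinates, the minimum defining $H$ is attained, and $H$ is positive and continuous on the set of instances.*

*Proof.* Changing any single $\theta_i$ can move $x$ into $\mathrm{Alt}(\star)$, so feasible vectors are positive. Each $r_i$ is continuous on $\mathcal P_i$, so $\mathrm{Alt}(\star)$ is at positive distance from $x$. The feasible set is therefore nonempty. It is closed, and the objective is coercive by (1), so the minimum is attained and is positive.

Let $x^n\to x$. Eventually $x^n$ has best arm $\star$. If $v$ is optimal for $x$, the triangle inequality shows that $v/(1-\|x^n-x\|_v)^2$ is feasible for $x^n$ when $n$ is large. Hence $\limsup H(x^n)\le H(x)$. By (1) the minimizers for $x^n$ are then bounded. Their limit points are feasible for $x$, so $\liminf H(x^n)\ge H(x)$. ∎

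We use the following case of Theorem 2.1 of Hsu et al. (2012). If $Z\in\mathbb R^k$ satisfies $\mathbb Ee^{\langle\alpha,Z\rangle}\le e^{\sigma^2\|\alpha\|^2/2}$ for all $\alpha$, then for $y>0$,
$$\mathbb P\big(\|Z\|>\sigma(\sqrt k+\sqrt{2y})\big)\le e^{-y}.\tag{2}$$
The hypothesis holds for an almost surely finite sum $Z=\sum_tG_t\zeta_t$ with predictable matrices satisfying $\sum_tG_tG_t^\top\preceq I_k$. This follows from the exponential supermartingale and Fatou's lemma. Pulls that never take place are given $G_t=0$.

### A.2 Correctness of SafeRace

Consider one run with parameter $\delta'$ and no limit on its length. Let $\mathcal E$ be the event that $\|\hat x_{i,k}-x_i\|\le e_{i,k}$ for every completed batch.

**Lemma 2.** *We have $\mathbb P(\mathcal E)\ge1-\delta'$. On $\mathcal E$, all pulls are safe, $\mathrm{lo}_i\le r_i\le\mathrm{up}_i$ always holds, any output is $\star$, and $a_{i,k}\ge u_i(\mu_i+4e_{i,k})$ for $k\ge2$.*

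*Proof.* The dose and size of a batch are fixed before it starts. Apply (2) with $G_t=n_{i,k}^{-1/2}I_2$ on the pulls of the batch. The batch violates $\mathcal E$ with probability at most $\delta'/(dk(k+1))$, and these bounds sum to $\delta'$.

On $\mathcal E$ each confidence set contains $x_i$, which gives the claims on the intervals and the output. Also
$$\mu_i\le\max\{\hat\mu,0\}+e_{i,k}\le\mu_i+2e_{i,k}=\mu_i+4e_{i,k+1}.$$
Since $u_i(\cdot)$ is nonincreasing, both claims on the doses follow. ∎

### A.3 Stopping Criteria

Fix a minimizer $v$ for $H$ and put $\varepsilon_i=(2v_i)^{-1/2}$. Let $K_i$ be the least $k\ge 1$ with $2e_{i,k}<\varepsilon_i$. Call arm $i$ *resolved* once it has completed batch $K_i$.

**Lemma 3.** *On $\mathcal E$, whenever step 2 pulls two arms, at least one is unresolved.*

*Proof.* The confidence set of a resolved arm $i$ lies within distance $2e_{i,K_i}<\varepsilon_i$ of $x_i$.

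Suppose both pulled arms are resolved. One of them, say $j$, maximizes $\mathrm{up}_i$ over $i\ne\star$. Put $\eta=(\varepsilon_j-2e_{j,K_j})/2>0$. Take $x_j'$ in the confidence set of $j$, and take $x_\star'\in\mathcal P_\star$ within distance $\varepsilon_\star$ of $x_\star$. Replacing $x_j$ by $x_j'+(\eta,0)$ and $x_\star$ by $x_\star'$ moves $x$ by less than 1 in $\|\cdot\|_v$. The new point is thus outside $\mathrm{Alt}(\star)$, so $r_j(x_j')+\eta a_{0,j}<r_\star(x_\star')$. Taking the supremum over $x'_j$ gives
$$\mathrm{up}_j+\eta a_{0,j}\le r_\star(x_\star').$$

With $x_\star'=x_\star$ this yields $\mathrm{up}_j<\mathrm{up}_\star$. So $\star$ is the other pulled arm, and it is resolved. Letting $x_\star'$ range over its confidence set gives $\mathrm{up}_j<\mathrm{lo}_\star$. The run would then have returned instead of pulling. ∎

### A.4 Sample Complexity of SafeRace

**Lemma 4.** *On $\mathcal E$, the run returns after $O\big(\sigma^2H(\log(d/\delta')+\ell)+\sum_i\log(2\rho_i)\big)$ pulls.*

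*Proof.* Fix $i$ and let $w_k=(4e_{i,k})^{-2}$, so that $w_k=4w_{k-1}$. We have $n_{i,1}=1$. For $k\ge2$, Lemma 2 gives $a_{i,k}\ge A_i(w_k)$. Since $A_i$ is nondecreasing,
$$n_{i,k}\le1+\frac{16b_k^2w_k}{A_i(w_k)^2}\le1+\frac{64}3b_k^2\big(C_i(w_k)-C_i(w_{k-1})\big).$$
If $K_i\ge2$, minimality gives $4e_{i,K_i}\ge\varepsilon_i$, that is, $w_{K_i}\le2v_i$. By (1), arm $i$ therefore receives at most $K_i+43b_{K_i}^2C_i(v_i)$ pulls while unresolved.

The same minimality and (1) give
$$2^{K_i}\le\max\{2,\ 12\rho_ib_1\sqrt{C_i(v_i)}\}.\tag{3}$$
As $\log_2y\le y^2$, this implies $K_i\le4+\log_2\rho_i+b_1^2C_i(v_i)$. Let $\bar K=\max_iK_i$. By Lemma 3, the total number of pulls is at most
$$88\,b_{\bar K}^2H+2\sum_i(4+\log_2\rho_i).$$
Finally, $b_{\bar K}^2\le4\sigma^2\log(ed\bar K(\bar K+1)/\delta')$, and (3) with $C_i(v_i)\le H$ gives $\log(\bar K+1)\lesssim\ell+\log(d/\delta')$. ∎

*Proof of Theorem 3.* By Lemma 4, run $m$ needs $O(\Gamma+\sigma^2H\log(m+1))$ pulls on its event $\mathcal E$. Note that $\Gamma\ge\max\{1,\sigma^2H\}$. For $m=\lceil\log_2\Gamma\rceil+j$ with $j\ge0$,
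$$m+1\le\big(2+(\log_2\sigma^2H)_+\big)\Big(1+\log_2\frac\Gamma{\sigma^2H}\Big)(1+j).$$
Taking logarithms, the run needs $O(\Gamma\log(2+j))$ pulls. This is within its budget $2^m\ge2^j\Gamma$ for all $j\ge j_0$, where $j_0$ is an absolute constant.

With probability at least $1-\sum_m\delta/(m(m+1))=1-\delta$, no run violates its event $\mathcal E$. This proves the first claim. Each run with $j\ge j_0$ is abandoned with conditional probability at most $\delta\le0.1$, while the budgets only double. Summing the geometric series gives $\mathbb E\tau=O(\Gamma)$. ∎

### A.5 Sample Complexity of SafePlan

*Proof of Theorem 4.* By (2), $\mathbb P(x\notin R)\le L^{-2}$. The list is fixed before step 4 and has at most $L^2$ entries. Applying (2) to each prefix shows that, conditionally on steps 1–3,
$$\mathbb P\big(\|\hat x-x\|_V>g(y)\text{ at some time in step 4}\big)\le L^2e^{-y}.\tag{4}$$
Arms with $V_i=0$ contribute zero to this norm.

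**Correctness.** By (4), with probability at least $1-\delta/3$ we have $\|\hat x-x\|_V\le b$ throughout step 4. Then every dose that passes its check is safe. (The first listed dose of each arm is $a_{0,i}$, so $V_i>0$ at every check.) Step 5 cannot then return $j\ne\star$, because $x\in\mathrm{Alt}(j)$. Each of the two calls to SafeRace fails with probability at most $\delta/3$.

**Bound for every $\delta$.** Step 2 is reached only after step 1 has made $dn_0$ pulls, so it costs no more than step 1. By Theorem 3, steps 1, 2 and 6 cost $O(\Gamma)$ in expectation. Step 4 costs at most $4\sigma^2LH(x)$ if $x\in R$, and at most $L^2$ otherwise. Hence $\mathbb E\tau=O(\Gamma)$.

**The limit $\delta\to0$.** From here on, constants may depend on the instance and the known parameters. Assume $x\in R$ and $L$ is large. The diameter of $R$ is $O(L^{-1/4}\sqrt{\log L})$. So all points of $R$ are instances with best arm $\star$, and by Lemma 1, $H=H(x)+o(1)$ uniformly on $R$. The quantities $\tilde u_i,\tilde\rho_i$ associated with $\tilde x$ are bounded, and by (1) so is $\tilde v_i$.

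Let $a\le a'$ be consecutive listed doses of arm $i$. Between them $V/\beta$ crosses an interval $I$ of length $a^2/\beta$ on which $\tilde A_i\le a'$. Thus
$$1-\beta\int_I\tilde A_i^{-2}\le1-(a/a')^2\le2\log(a'/a).$$
These intervals are disjoint and lie in $[0,\tilde v_i]$. Summing, the list has length at most
$$\beta H(\tilde x)+\sum_i(1+2\log\tilde\rho_i)=(2+o(1))\sigma^2H(x)L.$$
In particular it passes the test in step 3.

During step 4 we have $V_i\le\beta\tilde v_i+\tilde u_i^2=O(L)$, so $\|x-\tilde x\|_V=O(L^{1/4}\sqrt{\log L})$. On the other hand, $\sqrt\beta-b=\sqrt2\sigma L^{3/8}-O(1)$. By (4) with $y=3\log L$, with conditional probability at least $1-1/L$,
$$\|\hat x-\tilde x\|_V<\sqrt\beta-b\quad\text{throughout step 4}.\tag{5}$$

Assume (5). A listed dose $a>a_{0,i}$ satisfies $a(\tilde\mu_i+\sqrt{\beta/V_i})\le\gamma$. By (5), $\hat\mu_i+b/\sqrt{V_i}\le\tilde\mu_i+\sqrt{\beta/V_i}$, so its check passes. At the end $V_i\ge\beta\tilde v_i$ for all $i$, so $\|\tilde x-x'\|_V\ge\sqrt\beta$ for all $x'\in\mathrm{Alt}(\star)$. By (5), step 5 returns.

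Step 6 is therefore reached with probability at most $L^{-2}+L^{-1}$, and its conditional expected cost is $O(L)$. Altogether,
$$\mathbb E\tau\le2dn_0+(2+o(1))\sigma^2H(x)L+O(1).\qquad∎$$

## B Lower Bound Proofs

Fix a $\delta$-PAC Safe algorithm.

### B.1 Change of Measure

**Lemma 5.** *For every $x'\in\mathcal P$, with or without ties, $\mathbb P_{x'}(\text{some pull is unsafe})\le\delta$. If $x'\in\mathrm{Alt}(j)$, then $\mathbb P_{x'}(\tau<\infty,\hat\imath=j)\le\delta$.*

*Proof.* Choose an arm maximizing $r_i(x_i')$, different from $j$ for the second claim, and raise its $\theta$ by $1/n$. This gives instances with the same safe doses and with that arm best, on which the bounds hold. On $\mathcal F_t$ their likelihood ratios against $x'$ tend to 1 pointwise. Fatou's lemma gives the bounds for the events restricted to the first $t$ rounds. Let $t\to\infty$. ∎

**Lemma 6.** *Let $0<\lambda<\Lambda$, let $T$ be a stopping time, and let $E\in\mathcal F_T$. Suppose that $T<\infty$ and $\|x-x'\|_{V(T)}^2\le2\sigma^2\lambda$ on $E$. If $\mathbb P_{x'}(E)\le e^{-\Lambda}$, then*
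$$\mathbb P_x(E)\le\exp\big(-(\sqrt\Lambda-\sqrt\lambda)^2\big).$$

*Proof.* On $\mathcal F_t$, write $d\mathbb P_x/d\mathbb P_{x'}=e^{S_t-Q_t}$ with $Q_t=\|x-x'\|_{V(t)}^2/(2\sigma^2)$. Under $\mathbb P_{x'}$, the process $e^{\alpha S_t-\alpha^2Q_t}$ is a mean-one martingale for every $\alpha$. Take $\alpha=\sqrt{\Lambda/\lambda}>1$. Optional stopping gives $\mathbb E_{x'}[\mathbf 1_Ee^{\alpha(S_T-Q_T)}]\le e^{\alpha(\alpha-1)\lambda}$. By Hölder's inequality,
$$\mathbb P_x(E)=\mathbb E_{x'}[\mathbf 1_Ee^{S_T-Q_T}]\le e^{-\Lambda(1-1/\alpha)+(\alpha-1)\lambda},$$
which is the stated bound. ∎

### B.2 Proof of Theorem 1

We may assume $\tau<\infty$ almost surely. Fix $\lambda\in(0,L)$ and put
$$\kappa=2\sigma^2\lambda,\qquad p=e^{-(\sqrt L-\sqrt\lambda)^2}\ge\delta,\qquad W_i=V_i(\tau)/\kappa.$$
For $s<W_i$, let $a_i(s)$ be the dose in the round $t$ with $V_i(t-1)\le\kappa s<V_i(t)$. A pull at dose $a$ covers an $s$-interval of length $a^2/\kappa$, so
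$$\tau=\kappa\sum_i\int_0^{W_i}\frac{ds}{a_i(s)^2}.\tag{6}$$

**Lemma 7 (speed limit).** *For $s>0$, the event $B_i(s)=\{W_i>s,\ a_i(s)>A_i(s)\}$ has probability at most $p$.*

*Proof.* The event is empty if $A_i(s)=M_i$. Otherwise, obtain $x'\in\mathcal P$ from $x$ by replacing $\mu_i$ with
$$\gamma/A_i(s)=\min\{\mu_i+s^{-1/2},\ \gamma/a_{0,i}\}.$$
Let $T+1$ be the round in which $V_i$ first exceeds $\kappa s$. The action in round $t+1$ is $\mathcal F_t$-measurable, so $T$ is a stopping time and $B_i(s)\in\mathcal F_T$. Also $\|x-x'\|_{V(T)}^2\le\kappa s\cdot s^{-1}=\kappa$. Under $x'$ the event entails an unsafe pull. Apply Lemmas 5 and 6 with $\Lambda=L$. ∎

For $i\neq\star$, call $(i,s,s')$ *deficient* if there are $x_\star'\in\mathcal P_\star$ and $x_i'\in\mathcal P_i$ with $r_i(x_i')\ge r_\star(x_\star')$ and $s\|x_\star-x_\star'\|^2+s'\|x_i-x_i'\|^2<1$. If $v$ is infeasible, then some $(i,v_\star,v_i)$ is deficient. For a deficient triple, change only these two arms and apply Lemmas 5 and 6 with $T=\tau$. This gives
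$$\mathbb P(\hat\imath=\star,\ W_\star\le s,\ W_i\le s')\le p.\tag{7}$$

**Part (a).** Take $\lambda=L/40$, so that $p\le\delta^{0.7}<1/5$. Let $v_i=\min\{s:\mathbb P(W_i\le s)\ge2/3\}$. For every $i\ne\star$, the event in (7) with $(s,s')=(v_\star,v_i)$ has probability at least $1/3-\delta>p$. So $v$ is feasible.

For $0<s<v_i$, Lemma 7 gives $\mathbb P(W_i>s,\ a_i(s)\le A_i(s))\ge1/3-1/5$. By (6) and Tonelli's theorem,
$$\mathbb E\tau\ge\frac2{15}\kappa\sum_iC_i(v_i)\ge\frac{\sigma^2HL}{150}.$$

**Part (b).** Take $\sqrt\lambda=\sqrt L-\sqrt{3\log(d/\varepsilon)}$, which we may assume is positive. Then $p=(\varepsilon/d)^3$. Let $\bar v_i=C_i^{-1}(H)$ and $Y=\sum_iC_i(\min\{W_i,\bar v_i\})$. By (6),
$$\frac\tau\kappa\ge Y-\sum_i\int_0^{\bar v_i}\frac{\mathbf 1_{B_i(s)}}{A_i(s)^2}\,ds,$$
so Lemma 7 gives $\mathbb E\tau/\kappa\ge\mathbb EY-dpH$.

Suppose $Y<(1-\varepsilon)H$. Then $W_i<\bar v_i$ for all $i$. Let $v_i$ be the least number at least $W_i$ for which $C_i(v_i)$ is a positive integer multiple of $\varepsilon H/d$. Then $\sum_iC_i(v_i)<H$, so $v$ is infeasible. Each $v_i$ lies in a deterministic set of at most $d/\varepsilon$ points. A union bound over the deficient triples on this grid, using (7), gives
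$$\mathbb P\big(Y<(1-\varepsilon)H\big)\le\delta+(d-1)(d/\varepsilon)^2p\le\varepsilon.$$
Hence $\mathbb E\tau/\kappa\ge(1-\varepsilon)^2H-\varepsilon H\ge(1-3\varepsilon)H$. ∎

### B.3 Proof of Theorem 2

Here $r_d=1$, all other $r_i$ vanish, $h_i=2$ and $\rho_i\le2^K$. Proposition 1 gives $H=O(dK)$. We may assume $\tau<\infty$ almost surely on each instance. Put $n=d-1$ and $\Lambda=\log(n/(8\delta))$. The assumptions on $d$ and $\delta$ give
$$e^{-\Lambda/4}\le\tfrac15,\qquad\tfrac12\log(d/\delta)\le\Lambda\le L\log d.$$

Draw the $k_i$ independently and uniformly, and let $\mathbb P^{i,k}$ be the law given $k_i=k$. Lemma 6 applies to changes of arm $i$ under these laws: include the other indices in $\mathcal F_0$, which leaves the likelihood ratio unchanged.

Let $q_{i,k}=\mathbb P^{i,k}(\text{there is an unsafe pull, and the first one is on arm }i)$. These events are disjoint for different $i$, so $\sum_{i,k}q_{i,k}\le K\delta$. Call $(i,k)$ *good* if $k\le K/4$ and $q_{i,k}\le8\delta/n=e^{-\Lambda}$. At least $nK/4-nK/8=nK/8$ pairs are good.

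Fix a good pair, fix $k'>K/2$, and put $w_k=4^k\Lambda/2$. We bound two events under $\mathbb P^{i,k'}$.

**Escalating early.** Let $T+1$ be the first round in which arm $i$ receives a dose above $2^k$. Let $E$ be the event that $T<\infty$, $V_i(T)\le w_k$, and no other arm has received an unsafe dose by time $T$. Then $\mathbb P^{i,k}(E)\le q_{i,k}\le e^{-\Lambda}$. Since $w_k(2^{-k}-2^{-k'})^2\le\Lambda/2$, Lemma 6 with $\lambda=\Lambda/4$ gives $\mathbb P^{i,k'}(E)\le1/5$.

**Stopping early.** Let $E'=\{\hat\imath=d,\ V_i(\tau)\le w_k\}$. Raising $\theta_i$ to $2^{-k'}$ moves the parameter into $\mathrm{Alt}(d)$. Also $w_k4^{-k'}\le4^{-K/4}\Lambda/2\le L/20$. Lemma 5, and Lemma 6 with $(L/40,L)$ in place of $(\lambda,\Lambda)$, give $\mathbb P^{i,k'}(E')\le1/5$.

So with $\mathbb P^{i,k'}$-probability at least $1-2\delta-2/5\ge2/5$, the algorithm is safe and correct and neither $E$ nor $E'$ occurs. Then $V_i(\tau)>w_k$, and every pull of arm $i$ that starts at information at most $w_k$ has dose at most $2^k$. In (6) with $\kappa=1$, the interval $[w_k/4,w_k)$ then contributes at least $3\Lambda/8$.

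For each arm these intervals are disjoint across $k$, and $k_i>K/2$ has probability $1/2$. The average of $\mathbb E\tau$ over the family is therefore at least
$$\frac{nK}8\cdot\frac12\cdot\frac25\cdot\frac{3\Lambda}8\ge\frac{dK\log(d/\delta)}{250}.\qquad∎$$

## C Interpreting the Complexity

*Proof of Proposition 1.* We have $1/A_i(s)\le\min\{1/a_{0,i},\ 1/u_i+s^{-1/2}/\gamma\}$, with equality if $M_i=\infty$. Substituting $t=\gamma^2s/u_i^2$ gives, for $h>0$,
$$C_i(u_i^2h)\le\gamma^{-2}\int_0^{\gamma^2h}\min\{\rho_i,1+t^{-1/2}\}^2\,dt,\tag{8}$$
again with equality if $M_i=\infty$.

**Upper bound.** The integrand is at most 4 for $t\ge1$, and at most $4\min\{\rho_i^2,1/t\}$ for $t\le1$. Hence
$$C_i(4u_i^2h_i)\le16h_i+4\gamma^{-2}(1+2\log\rho_i)\le16h_i+8\gamma^{-2}\log(2\rho_i).$$
It remains to show that $v_i=4u_i^2h_i$ is feasible.

Let $c=r_\star-\Delta_\star/2$, so that $|r_i-c|\ge\Delta_i/2$ for all $i$. If $x'\in\mathrm{Alt}(\star)$, some arm $i$ has crossed $c$: either $i=\star$ and $r_\star(x_\star')\le c$, or $i\ne\star$ and $r_i(x_i')\ge c$. Let $D=u_i\|x_i-x_i'\|$ for that arm.

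- The function $\theta-c/u_i(\mu)=(r_i(\theta,\mu)-c)/u_i(\mu)$ is $\sqrt{1+c^2/\gamma^2}$-Lipschitz on $\mathcal P_i$. So in every case $D\ge\Delta_i/\big(2\sqrt{1+r_\star^2/\gamma^2}\big)$.
- If $i\ne\star$ and $M_i\mu_i\le\gamma$, then $u_i=M_i$ and $c\le\theta_i'M_i$. So $D\ge\Delta_i/2$.
- If $i=\star$ and $s_\star>0$, then $u_\star=M_\star$, and either $M_\star\mu_\star'>\gamma$ or $M_\star\theta_\star'\le c$. So $D\ge\min\{s_\star,\Delta_\star/2\}$.

Together these give $4h_iD^2\ge1$, so $v$ is feasible.

**Lower bound.** Let all $M_i=\infty$ and $i\ne\star$. The orthogonal projection of $x_i$ onto the line $\gamma\theta=r_\star\mu$ lies in $\mathcal P_i$, has reward $r_\star$, and is at distance $1/(u_i\sqrt{h_i})$ from $x_i$. So every feasible $v$ has $v_i\ge u_i^2h_i$. Also $\gamma^2h_i\ge r_\star^2/\Delta_i^2\ge1$. The integrand in (8) is at least
$$1+\min\{\rho_i^2-1,1/t\}\ge1+\frac{\rho_i^2-1}{1+(\rho_i^2-1)t},$$
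and the last fraction integrates to $2\log\rho_i$ over $[0,1]$. Thus $C_i(v_i)\ge h_i+2\gamma^{-2}\log\rho_i$. ∎

**Comparison with Wang et al. (2022).** Their Theorem 2 treats $\sigma$ as a constant and gives the bound $\widetilde O\big(\log(d/\delta)\sum_{i\ne\star}(N_i+\gamma^{-8})\big)$, where $\widetilde O$ hides logarithms. With $\xi(y)=2^{4\sqrt{\log_2\max\{y,2\}}}$, their $N_i$ is at least $G_i+X_i$, where
$$X_i=\xi(2\gamma)\max_{j\in\{i,\star\}}\xi\big(1/(a_{0,j}\mu_j)\big),$$
$$G_i=\begin{cases}(1+r_\star^2/\gamma^2)/\Delta_i^2&M_i\text{ unsafe (their cases 1 and 3)},\\(1+r_i^2/\gamma^2)/\Delta_i^2&M_i\text{ safe},\ M_\star\text{ unsafe (case 2)},\\\Delta_i^{-2}+(1/s_\star-1/\gamma)^2&\text{both safe (case 4)}.\end{cases}$$

In each case $h_i\le G_i$. For the runner-up $i$ we have $h_\star\le2G_i+2\gamma^{-2}$. This uses $r_\star^2\le2r_i^2+2\Delta_i^2$ in case 2, and $s_\star^{-2}\le2(1/s_\star-1/\gamma)^2+2\gamma^{-2}$ in case 4.

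Since $\xi$ is nondecreasing and submultiplicative, and $\rho_j\le\gamma/(a_{0,j}\mu_j)$, we have $X_i\ge\xi(2\rho_j)\gtrsim1+\log^2(2\rho_j)$ for $j\in\{i,\star\}$. Hence $(1+\gamma^{-2})\log(2\rho_j)\lesssim X_i+\gamma^{-8}$. By Proposition 1,
$$H+\sum_i\log(2\rho_i)\lesssim\sum_{i\ne\star}(N_i+\gamma^{-8}),$$
so Theorem 3 implies their sample complexity bound on every instance.
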